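# A 1/t barrier and its exceptions in single-input set-point regulation by heuristic approximate dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast Action-Dependent Heuristic Dynamic Programming (ADHDP), with all layers trained by one gradient step per time step, can reach a zero-cost set point at which the network input is nonzero. The plant is analytic, has one input, and has a controllable linearization $(A,B)$. The discount factor is below one, and the critic and action networks have at least two and three hidden nodes. We consider runs whose action weights converge to a nontrivial limit and whose critic either converges or obeys an explicit step-size condition.

If the set point needs a nonzero control, or if $\det(I-A)<0$, then for almost every initial condition such a run does not have error $O(t^{-1-\delta})$ for any $\delta>0$. The exponent is sharp: for all learning rates, an open set of initial conditions gives an error of exact order $1/t$. If the steady control is zero and $\det(I-A)>0$, exponential convergence occurs on an open set for small learning rates, except that scalar plants without a bias input have a further threshold at $A=1/3$. In almost every run of our class that beats the exponent one, the critic weights diverge exponentially.

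## 1. Introduction

ADHDP controls an unknown plant with two neural networks. A critic estimates the cost-to-go, and an action network is adjusted to drive this estimate to zero. The online form of the method is due to (Si & Wang, 2001).

Its theory has concentrated on uniform ultimate boundedness (UUB). Learning-rate conditions for UUB of the weights were proposed for adaptation of the output layers (Liu, Sun, Si, Guo & Mei, 2012), and then for adaptation of all layers (Sokolov, Kozma, Werbos & Werbos, 2015). Later papers state UUB results for event-driven learning (Zhao, Si & Sun, 2020) and for tracking with an added backstepping loop (Yao, Si, Wu & Yao, 2021). On the negative side, instability examples are known for other critic designs (Werbos, 1998; Fairbank & Alonso, 2012; Osinenko, Yaremenko & Osokin, 2021). We know of no earlier lower bound on the regulation error of ADHDP.

Sokolov et al. regulate their linear example within a few steps, so one may hope to strengthen their boundedness claim to fast convergence. That example is special, however. The target is the origin and the networks have no bias, so the gradients with respect to all weights vanish at the target. A nonzero reference, a sensor offset, or a bias input removes this property. We ask what rate is possible then.

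For the runs described in the abstract and defined in Section 4.1, the answer is as follows. Here $u^*$ is the steady control.

| Set point | Best rate on a set of positive measure |
|---|---|
| $u^*\neq0$ | $1/t$ |
| $u^*=0$, $\det(I-A)<0$ | $1/t$ |
| $u^*=0$, scalar plant, no bias, $A<1/3$ | $1/t$ |
| $u^*=0$, $\det(I-A)>0$ (with $A>1/3$ if scalar and no bias) | exponential for small learning rates, with a diverging critic |

An entry $1/t$ means that this order is attained and that no order $t^{-1-\delta}$ is.

Two mechanisms produce the table. If the critic converges, the learning rule does not see the cost to first order, and a volume argument excludes fast convergence. If the critic diverges, its hidden layer and the action network together form a filter that rejects constant control signals. The determinant condition is then the odd-number limitation known for delayed feedback and washout filters (Ushio, 1996; Hassouneh, Lee & Abed, 2004). Our contribution here is to show that the learning rule builds such a filter by itself. We also use the classical graph transform (Shub, 1987) and the standard argument that iterations avoid unstable fixed points (Lee, Simchowitz, Jordan & Recht, 2016; Panageas & Piliouras, 2017).

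Sections 2 and 3 describe the design. Section 4 gives the lemmas, followed by the lower bound and the two constructions. Section 5 applies the results to linear plants and to pole balancing.

## 2. Foundations of set-point control by ADHDP

### 2.1. Basic definitions

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^m,\quad u_t\in\mathbb R .$$
The stage cost is $r_t=r(x_t,u_t)\ge0$, and the discount factor is $\alpha\in(0,1)$. A set point is a pair $(x^*,u^*)$ with $f(x^*,u^*)=x^*$ and $r(x^*,u^*)=0$. We put $A=\partial_xf$ and $B=\partial_uf$ at this point.

The networks receive $\xi=x$, as in (Sokolov et al., 2015), or $\xi=(x,1)$ if a bias input is used. We write $y=(\xi,u)$, and denote the values at the set point by $\xi^*$ and $y^*$.

### 2.2. Critic and action networks

The transfer function is $\phi(s)=\tanh(s/2)$. It satisfies
$$\phi'=\tfrac12(1-\phi^2)=\frac{2e^{-s}}{(1+e^{-s})^2},\qquad e^{-|h|}\le\frac{\phi'(s+h)}{\phi'(s)}\le e^{|h|}.\tag{2.1}$$
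The critic has weights $w=(v_i,W_i)_{i\le N}$ and output
$$\hat J(w,y)=\sum_{i=1}^N v_i\,\phi(\sigma_i),\qquad \sigma_i=W_i\cdot y .$$
The action network $u=\pi(\theta,x)$ has the same form, with input $\xi$ and weights $\theta$.

Let $b_i$ be the component of $W_i$ that multiplies $u$. Put
$$a_i=v_i\phi'(\sigma_i),\qquad g=\partial_u\hat J=\sum_ia_ib_i,$$
$$K_c=\|\nabla_w\hat J\|^2=\sum_i\big(\phi(\sigma_i)^2+a_i^2\|y\|^2\big),\qquad K_a=\|\nabla_\theta\pi\|^2 .$$

The following assumption holds throughout.

**Assumption 1.** The functions $f$ and $r$ are real analytic on $\mathbb R^{m+1}$, and $r\ge c\|x-x^*\|^2$ near the set point for some $c>0$. The pair $(A,B)$ is controllable, and $\xi^*\ne0$. The critic has $N\ge2$ hidden nodes, and the action network has at least three.

## 3. Gradient-descent learning algorithm

Write $J_t=\hat J(w_t,y_t)$. The critic takes a gradient step on $\frac12(\alpha J_t+r_t-J_{t-1})^2$, treating the stored value $J_{t-1}$ as a constant. The action network takes a gradient step on $\frac12J_t^2$. With learning rates $l_c,l_a>0$, this gives
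$$w_{t+1}=w_t+p_t\nabla_w\hat J(w_t,y_t),\qquad p_t=l_c\alpha\,(J_{t-1}-\alpha J_t-r_t),\tag{3.1}$$
$$\theta_{t+1}=\theta_t+q_t\nabla_\theta\pi(\theta_t,x_t),\qquad q_t=-l_aJ_tg_t.\tag{3.2}$$
These are the rules analyzed in (Sokolov et al., 2015). With a superscript $+$ for the next value, (3.1) reads
$$v_i^+=v_i+p\,\phi(\sigma_i),\qquad W_i^+=W_i+\kappa_iy,\qquad \kappa_i:=p\,a_i.\tag{3.3}$$

The full state is $z_t=(x_t,J_{t-1},\theta_t,w_t)\in\mathbb R^D$, and we call its second component $J_-$. It evolves by an analytic map $F$, and a *run* is an orbit of $F$. Null sets and open sets of initial conditions refer to $\mathbb R^D$, so the initial stored value is included.

The Main Theorem of Sokolov et al. asserts UUB of the weight errors, for bounded cost and bounded optimal weights, under the conditions
$$l_c\alpha^2\sup_t\big(\gamma_2\|\phi_c\|^2+K_c-\|\phi_c\|^2\big)<\gamma_2-\alpha,$$
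$$l_a\sup_t g^2\big(\gamma_3\|\phi_a\|^2+\gamma_1(K_a-\|\phi_a\|^2)\big)<\gamma_3-\gamma_1 .$$
Here $\phi_c$ and $\phi_a$ are the hidden outputs, and the $\gamma_j$ are weighting factors with $\gamma_1>4/\alpha^2$. Both conditions hold for large $\gamma_2$ and $\gamma_3$ whenever
$$\sup_t l_c\alpha^2K_c<1,\qquad \sup_t l_ag^2K_a<1.\tag{3.4}$$

## 4. Convergence rate analysis of ADHDP

### 4.1. Basic notions

**Definition 1.** A run *learns the set point* if $(x_t,u_t)\to(x^*,u^*)$ and $\theta_t$ converges to a limit whose output weights are not all zero.

The last requirement is automatic unless the limiting control law vanishes identically. It implies $K_a>0$ in the limit.

**Definition 2.** A run is *regular* if $w_t$ converges, or if for all large $t$ and all $i$,
$$l_c\alpha K_c\le\tfrac23,\qquad |p|\,\phi'(\sigma_i)\,\|y\|\,\big(1+|v_i|\,\|y\|\big)\le\tfrac1{10}.\tag{4.1}$$
It is *fast* if it is regular, learns the set point, and satisfies $\|x_t-x^*\|=O(t^{-1-\delta})$ for some $\delta>0$.

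The first inequality in (4.1) is of the same type as (3.4). The second keeps a critic step small compared with the scale on which a hidden node is nonlinear. Neither requires bounded weights.

We write $\epsilon_t=t^{-1-\delta}$ and $Y=\|y^*\|^2$. We decompose
$$W_i=s_i\,y^*/Y+W_i^\perp,\qquad s_i=W_i\cdot y^*.$$
Finally, let $\mu=l_c\alpha N$, and define $\lambda>0$ and $\rho$ by
$$\lambda=1-\alpha\mu+\mu/\lambda,\qquad \rho=2\log\lambda.\tag{4.2}$$
Then $1<\lambda<1/\alpha$, and $\rho\to0$ as $l_c\to0$. Constants in asymptotic estimates may depend on the run.

### 4.2. Preliminaries

**Lemma 1.** *At a nonzero input, a network with two hidden nodes can take any prescribed value and input gradient. This can be done with arbitrarily small hidden inputs $\sigma_i$ and with output weights that are not both zero. A third node can then give the squared norm of the weight gradient any sufficiently large value, without changing the function.*

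*Proof.* Call the input $y^*$, the value $c$ and the gradient $G$. If $c=G\cdot y^*=0$, use a single node with $v_1=1$ and $W_1=2G$.

Otherwise choose small $0<s_1<s_2$ and solve
$$\sum v_i\phi(s_i)=c,\qquad \sum v_is_i\phi'(s_i)=G\cdot y^* .$$
This system is invertible because $s\phi'(s)/\phi(s)=s/\sinh s$ is strictly decreasing. Some $v_i$ is nonzero, so the corresponding $W_i^\perp$ can supply the rest of $G$.

A third node with zero input weights and output weight $\Lambda$ adds $\Lambda^2\|y^*\|^2/4$ to the squared norm of the weight gradient. Any further nodes receive zero weights. ∎

**Lemma 2.** *The preimage of a null set under $F$ is null.*

*Proof.* Choose a row $k$ with $\det(A+Bk)\ne0$, and an action network with value $u^*$ and gain $\partial_x\pi=k$ at $x^*$. Take $x=x^*$, $J_-=0$, all $W_i=0$, and $v\neq0$.

At this point $J=g=0$ and $dr=0$, so $DF$ is block triangular in $\theta$, $x$ and $(J_-,w)$. The first two diagonal blocks are $I$ and $A+Bk$. The third acts on $(dJ_-,\nabla_w\hat J\cdot dw)$ by
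$$\begin{pmatrix}0&1\\ \mu_0&1-\alpha\mu_0\end{pmatrix},\qquad \mu_0=l_c\alpha K_c>0,\tag{4.3}$$
and as the identity in the other directions.

Thus the analytic function $\det DF$ is not identically zero. Outside its null zero set, $F$ is a local diffeomorphism. ∎

**Lemma 3.** *Let $G$ be a $C^2$ map from an open subset of $\mathbb R^D$ to $\mathbb R^D$, and let $Z$ be a Borel set of fixed points.*

*(a) Suppose that $DG$ has an eigenvalue of modulus $>1$ at every point of $Z$. Then some null set contains a tail of every orbit that converges to a point of $Z$.*

*(b) Suppose that $Z$ is a finite union of smooth manifolds of dimension less than $j$. Suppose also that at every point of $Z$, $DG$ has at least $j$ eigenvalues of modulus $\ge1$, counted with multiplicity. Then some null set contains a tail of every orbit with $\sum_t\|z_t-z_\infty\|<\infty$ for some $z_\infty\in Z$.*

*Proof.* Fix $z^\circ\in Z$ and split $\mathbb R^D=E\oplus E'$ into spectral subspaces of $DG(z^\circ)$. The space $E$ belongs to the eigenvalues of modulus $>1$ in (a), and of modulus $\ge1$ in (b). Choose norms adapted to this spectral gap. On a small convex neighborhood $U$ of $z^\circ$, the derivatives of $G$ and their averages preserve the cone
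$$\{(h,h')\in E\oplus E':\ \|h'\|\le\|h\|,\ h\ne0\}.$$
Let $\Pi$ be an affine plane parallel to $E$. The difference of two distinct orbits starting in $\Pi$ stays in the cone while both stay in $U$.

(a) This difference grows geometrically, so at most one orbit from each $\Pi$ stays in $U$. By Fubini's theorem, the points whose orbits stay in $U$ form a null set. Countably many sets $U$ cover $Z$.

(b) Let $Z_n$ be the part of $Z$ with exactly $n\ge j$ eigenvalues of modulus $\ge1$, and take $z^\circ\in Z_n$. Let $S$ be the Borel set of points whose orbits stay in $U$ and converge summably to a point of $Z_n\cap U$. By countable covering and Fubini's theorem, it suffices to show that $S\cap\Pi$ has zero $n$-dimensional volume.

The map $G_t=\mathrm{pr}_E\circ G^t$ is injective on $S\cap\Pi$, by the cone property. Write $L=DG(z_t)$ in blocks. The image of $E$ under $DG^t$ is the graph of a linear map $H_t:E\to E'$, where
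$$H_0=0,\qquad H_{t+1}=(L_{21}+L_{22}H_t)(L_{11}+L_{12}H_t)^{-1}.$$
For small $U$ this transformation is a uniform contraction of the unit ball, and it is Lipschitz in $L$. Hence $\sum_t\|H_t-H_\infty\|<\infty$, where $H_\infty$ is its fixed point for $L=DG(z_\infty)$.

The graph of $H_\infty$ is invariant under $DG(z_\infty)$. The quotient map $L_{22}-H_\infty L_{12}$ has norm below one. So the graph carries exactly the $n$ eigenvalues of modulus $\geq1$, and $|\det(L_{11}+L_{12}H_\infty)|\ge1$.

The Jacobian of $G_t|_\Pi$ is the product of the positive factors $|\det(L_{11}+L_{12}H_s)|$ over $s<t$. These factors converge summably to a limit of at least one. The Jacobians therefore have a positive infimum over $t$ at each point of $S\cap\Pi$.

Suppose $S\cap\Pi$ has positive volume. By Egorov's theorem it contains a compact set $S'$ of positive volume on which this infimum is at least some $c>0$ and $G_t$ converges uniformly. The area formula gives $\operatorname{vol}G_t(S')\ge c\operatorname{vol}S'$. But the sets $G_t(S')$ lie in shrinking neighborhoods of a compact subset of the null set $\mathrm{pr}_EZ$. Their volumes tend to zero, which is a contradiction. ∎

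**Lemma 4.** *Let $\mathcal N$ be smooth and $w_{t+1}=w_t+p_t\nabla_w\mathcal N(w_t,y_t)$. Suppose that $w_t\to w_\infty$, that $\nabla_w\mathcal N(w_\infty,y^*)\ne0$, and that*
$$y_t-y^*=O(\epsilon_t),\qquad \mathcal N(w_t,y_t)-\mathcal N(w_\infty,y^*)=O(\epsilon_t).$$
*Then $p_t=O(\epsilon_t)$ and $w_t-w_\infty=O(\epsilon_t)$.*

*Proof.* Put $G_t=\nabla_w\mathcal N(w_t,y^*)$ and $\psi_t=\mathcal N(w_t,y^*)-\mathcal N(w_\infty,y^*)=O(\epsilon_t)$. Convergence of $w_t$ gives $p_t\to0$. Since
$$\psi_{t+1}-\psi_t=p_t\big(\|G_t\|^2+O(\epsilon_t+|p_t|)\big),$$
we obtain $p_t=O(\epsilon_t)$. The sequence $w_t-\psi_tG_t/\|G_t\|^2$ then has increments $O(\epsilon_t^2)$, and $\sum_{s\ge t}\epsilon_s^2=O(\epsilon_t)$. ∎

In a fast run, the plant equation and $B\ne0$ give $u_t-u^*=O(\epsilon_t)$. Applying Lemma 4 to the action network, we obtain
$$y_t-y^*,\ \ \theta_t-\theta_\infty,\ \ q_t=O(\epsilon_t),\qquad r_t=O(\epsilon_t^2).\tag{4.4}$$

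### 4.3. The critic along a fast run

We say that the critic *escapes* if (4.1) holds for large $t$, the sign of $J_t$ is eventually constant, and $|J_t|$ grows at least geometrically.

**Lemma 5.** *In a fast run, either $w_t$ converges or the critic escapes.*

*Proof.* We may assume (4.1), so $a_i$ and $\kappa_i$ are bounded. By (3.3) and (4.4), $W_i^\perp$ converges and $s_i=O(t)$. Consequently
$$|\sigma_i-s_i|\le C\epsilon_t(1+|\sigma_i|)\to0.$$
Put $\bar J_t=\hat J(w_t,y^*)$ and $E_t=J_t-\bar J_t$. By (2.1),
$$|E_t|\le C\epsilon_t\sum_i|a_i|(1+|\sigma_i|)=O(t^{-\delta}).\tag{4.5}$$

*Step 1: a scalar recursion.* With $h_i=\kappa_i\,y\cdot y^*$,
$$\bar J_{t+1}-\bar J_t=\sum_i\Big(p\,\phi(\sigma_i)\phi(s_i+h_i)+v_i\big[\phi(s_i+h_i)-\phi(s_i)\big]\Big).$$
We have $|h_i|\le0.1+o(1)$. So for large $t$, the second term of each summand is $p\,a_i^2\|y\|^2$ times a factor in $[0.9,1.11]$. By (4.1) we also have
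$$|\phi(s_i+h_i)-\phi(\sigma_i)|\le0.12\,|a_i|\,\|y\|+C\epsilon_t .$$
The arithmetic-geometric mean inequality now gives
$$\bar J_{t+1}-\bar J_t=\bar K_tp_t,\qquad |\bar K_t-K_c|\le0.2K_c+C\epsilon_t^2.\tag{4.6}$$
Put $\mu_t=l_c\alpha\bar K_t$ and $d_t=E_{t-1}-\alpha E_t-r_t$. Then $|\mu_t|\le0.9$ for large $t$, and
$$\bar J_{t+1}=(1-\alpha\mu_t)\bar J_t+\mu_t(\bar J_{t-1}+d_t).\tag{4.7}$$
Moreover, $K_c\ge c\min(1,|J_t|)$. Indeed, $K_c\le1/4$ implies $\phi'(\sigma_i)\ge3/8$ for all $i$, and then $|J_t|\le\frac83\sum|a_i\phi(\sigma_i)|\le CK_c$.

*Step 2: if $E_t=O(t^{-\gamma})$ with $0<\gamma\le1+\delta$, then either the critic escapes or $J_t=O(t^{-\gamma})$.* Choose $\Theta_t=Ct^{-\gamma}$ so that $|E_t|$ and $|d_t|$ are at most $(1-\alpha)\Theta_t/2$.

Suppose that $M_t:=\min(\bar J_{t-1},\bar J_t)\ge\Theta_t$ at some large time. Then $J_t\ge M_t/2$. Since $\epsilon_t^2=o(\Theta_t)$, (4.6) gives $\mu_t\ge c'\min(1,M_t)$. By (4.7),
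$$\bar J_{t+1}\ge M_t\big(1+(1-\alpha)\mu_t/2\big).$$
So the supposition persists and $M_t$ grows geometrically. The same argument applies to $-\bar J$.

If neither event occurs, then $\pm\bar J_{t+1}\ge\Theta_{t+1}$ implies $\pm\bar J_t<\Theta_{t+1}$. Now (4.7) gives $|\bar J_{t+1}|\le0.9|\bar J_{t-1}|+3\Theta_t$ for all large $t$. Hence $J_t=O(t^{-\gamma})$.

*Step 3: conclusion.* Suppose the critic does not escape. Step 2 with $\gamma=\delta$ shows that $p_t$ is bounded, so $v_i=O(t)$. Treating the cases $|\sigma_i|\le2\log t$ and $|\sigma_i|>2\log t$ separately, we get $|a_i|(1+|\sigma_i|)=O(\log t)$.

By (4.5), Step 2 now applies with $\gamma=1+\delta/2$. Thus $\sum|p_t|<\infty$. Since $K_c$ is bounded, $w_t$ converges. ∎

**Lemma 6.** *The initial conditions of fast runs with convergent $w_t$ form a null set.*

*Proof.* Such a run converges to a fixed point $z_\infty$. At this point $J=0$. If $K_c>0$, this follows from $p=0$ and $\alpha<1$. If $K_c=0$, it follows from $v=0$. We distinguish three cases according to the values at $z_\infty$.

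*Case 1: $K_c>0$ and $g=0$.* As in Lemma 2, $DF(z_\infty)$ is block triangular and contains the block (4.3). The characteristic polynomial of that block equals $-(1-\alpha)\mu_0<0$ at 1, so it has a root greater than one. Lemmas 3(a) and 2 apply.

*Case 2: $K_c>0$ and $g\ne0$.* By (3.2) and (4.4), $J_t=O(\epsilon_t)$. Lemma 4 gives $w_t-w_\infty=O(\epsilon_t)$.

*Case 3: $K_c=0$.* Here $v_t\to0$ and $s_t\to0$, and (4.1) holds eventually. Step 2 of Lemma 5 applies with $\gamma=1+\delta$, so $J_t$ and $p_t$ are $O(\epsilon_t)$. Put $R_t=\sup_{j\ge t}(\|v_j\|+\|s_j\|)$, where the index $j$ denotes time. Then
$$\|w_{t+1}-w_t\|\le C\epsilon_t(R_t+\epsilon_t).$$
Summing gives $R_t\le Ct^{-\delta}R_t+C\epsilon_t$. Thus $R_t=O(\epsilon_t)$, and again $w_t-w_\infty=O(\epsilon_t)$.

In Cases 2 and 3 the run converges summably to a point of
$$Z=\{x=x^*,\ J_-=0,\ \hat J(w,y^*)=0,\ \pi(\theta,x^*)=u^*,\ K_a>0\}.$$
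This set consists of fixed points. Its part with $K_c>0$ is a manifold of dimension $D-m-3$. Its remaining part, where $v=s=0$, is a manifold of smaller dimension.

On $Z$ we have $p=q=0$. We also have $dr=0$, because $r$ is minimal at the set point. Hence $DF-I$ factors through the $m+2$ linear forms
$$d(f-x),\qquad dJ,\qquad dJ_-.\tag{4.8}$$
So the eigenvalue 1 has multiplicity at least $D-m-2$, which exceeds the dimension of $Z$. Lemmas 3(b) and 2 finish the proof. ∎

**Lemma 7.** *If the critic escapes in a fast run, then $u^*=0$ and $\rho\le1/10$. After replacing some pairs $(v_i,W_i)$ by $(-v_i,-W_i)$, the quantities $v_i-v_j$ and $W_i^\perp$ converge, and*
$$\frac{J_t}{J_{t-1}}\to\lambda,\qquad \frac{Nv_i}{J_t}\to1,\qquad \kappa_i\to\frac\rho Y,\qquad s_i-s_j=O(\epsilon_t),\qquad \sum_ib_i=O(\epsilon_t).$$
*Furthermore, $s_i-2\log|J_t|$ converges.*

*Proof.* We use the estimates in the proof of Lemma 5, which include the convergence of $W_i^\perp$.

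*Step 1: all nodes saturate.* By (3.1),
$$l_c\alpha(1-\alpha)J_t=p_{t+1}+l_c\alpha^2(J_{t+1}-J_t)+o(1).$$
With (4.5) and (4.6), this gives
$$|J_t|\le C(|p_t|+|p_{t+1}|).\tag{4.9}$$
The quantities $|p|\phi'(\sigma_i)$ and the increments of $\sigma_i$ are bounded. Therefore $\phi'(\sigma_i)=O(1/|J_t|)$, and each $\sigma_i$ tends to $+\infty$ or to $-\infty$. Changing the sign of a pair $(v_i,W_i)$ commutes with $F$, so we may assume that all tend to $+\infty$.

For $\sigma\ge0$ we have $1-\phi(\sigma)\le2\phi'(\sigma)$. Hence $v_i-v_j$ has bounded increments, and $\sum v_i-J_t$ is bounded. Since $|J_t|$ grows geometrically, $Nv_i/J_t\to1$.

Now (4.1) gives the better bound $|p|\phi'(\sigma_i)=O(1/|J_t|)$. So $v_i-v_j$ converges, and (4.9) shows that $a_i\to0$. In particular $K_c\to N$ and $\mu\le2/3$.

*Step 2: the growth rates.* Summing (3.3) over $i$ shows that $R_t=J_t/J_{t-1}>0$ satisfies
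$$R_{t+1}=1+(\mu+o(1))(1/R_t-\alpha)+o(1).$$
Thus $R_t\ge1/4$ eventually. On this range the map $R\mapsto1-\alpha\mu+\mu/R$ is a uniform contraction in the variable $\log R$. Hence $R_t\to\lambda$ and $p_t/J_t\to(\lambda-1)/N$. By (2.1),
$$\kappa_i=\big(2(\lambda-1)/N^2+o(1)\big)J_t^2e^{-s_i}>0.\tag{4.10}$$
Since $s_i^+=s_i+Y\kappa_i+o(1)$, the numbers $\beta_t=\log(Y\kappa_i)$ satisfy
$$\beta_{t+1}=\beta_t+\rho-e^{\beta_t}+o(1).$$
By (4.1), $e^{\beta_t}\le1/10+o(1)$, which forces $\rho\le1/10$. It follows that
$$|\beta_{t+1}-\log\rho|\le|\beta_t-\log\rho|-|e^{\beta_t}-\rho|+o(1).$$
So $Y\kappa_i\to\rho$. By (4.10), $s_i-2\log|J_t|$ converges and $s_i-s_j\to0$.

*Step 3: the steady control.* We have $b_i^+=b_i+\kappa_iu$, so $b_i/t\to\rho u^*/Y$. On the other hand,
$$q=-l_a\,\frac Jp\sum_i\kappa_ib_i.\tag{4.11}$$
If $u^*\neq0$, then $|q_t|\to\infty$, contrary to (4.4). So $u^*=0$. Each $b_i$ is then a component of $W_i^\perp$, and it converges.

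Since $W_i-W_j$ is bounded, $\kappa_i/\kappa_j=\exp(s_j-s_i+O(\epsilon_t))$. Therefore
$$(s_i-s_j)^+=(1-\rho+o(1))(s_i-s_j)+O(\epsilon_t),$$
which gives $s_i-s_j=O(\epsilon_t)$. Hence $\kappa_i/\kappa_j=1+O(\epsilon_t)$. Now (4.11) and (4.4) give $\sum b_i=O(\epsilon_t)$. ∎

We next linearize the closed loop around an escaping critic. Let $u^*=0$, and let a bar over a critic quantity denote its mean over the hidden nodes. A *configuration* $\nu$ consists of:

- action weights with $\pi(\theta,x^*)=0$ and output weights not all zero;
- the differences $v_i-\bar v$;
- vectors $W_i^\perp$ with $\sum b_i=0$.

By Lemma 7, every fast run with an escaping critic has a limiting configuration.

For a configuration, let $k=\partial_x\pi(\theta,x^*)$, and let $V_i$ be the row of $x$-components of $W_i^\perp-\bar W^\perp$. Put
$$\Gamma=\frac{l_aK_aN\rho}{(\lambda-1)Y},\qquad c=\frac{\Gamma N\rho}Y>0,\qquad d=\Gamma\sum b_i^2\ge0,\qquad h=\Gamma\sum b_iV_i.\tag{4.12}$$
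With $\Delta(X)=\det(XI-A)$ and $\Psi(X)=\operatorname{adj}(XI-A)B$, define
$$P(X)=c\,(X-1+\rho)\Delta+(X-1)^2\big[(X-1+\rho)(\Delta-k\Psi)-d\Delta-h\Psi\big].\tag{4.13}$$
This is a monic polynomial of degree $m+3$.

**Lemma 8.** *Let $u^*=0$.*

*(a) Consider the fast runs with an escaping critic whose limiting polynomial $P$ has a root of modulus $>1$. Their initial conditions form a null set.*

*(b) Let $\mu<2/3$ and $\rho<1/10$. Suppose that for some configuration all roots of $P$ have modulus $<1$. Then a nonempty open set of initial conditions gives fast runs with exponentially decaying error. These runs satisfy (3.4) and $|v_i(t)|^{1/t}\to\lambda$.*

*Proof.* We turn escape into convergence by a change of coordinates.

*Step 1: coordinates.* Fix the sign of $J_-$, and put
$$\tau=\frac1{\log|J_-|},\qquad R=\frac{\sum v_i}{J_-},\qquad \ell=\bar s-\frac2\tau .$$
Collect the small quantities in $\zeta=(\tilde x,\omega,\Sigma,\eta)$, where
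$$\tilde x=x-x^*,\qquad \omega=\pi(\theta,x^*),\qquad \Sigma=\sum b_i,\qquad \eta_i=s_i-\bar s .$$
Let $T=\zeta/\tau$. The remaining coordinates are $v_i-\bar v$, the $\xi$-components of $W_i^\perp$, the numbers $b_i-\bar b$, and local coordinates of $\theta$ complementary to $\omega$. They describe a configuration $\nu$. For $\tau>0$, the variables $(\tau,R,\ell,\nu,T)$ form a local chart. We use it near $R=\lambda$.

*Step 2: smoothness at $\tau=0$.* Below, "smooth" means smooth in this chart up to $\tau=0$. The sign $\simeq$ means equality up to $e^{-1/\tau}$ times a smooth function.

Both $y-y^*$ and $\chi_i:=\sigma_i-\bar\sigma$ are smooth functions of $(\nu,\zeta)$ that vanish at $\zeta=0$. Hence $(y-y^*)/\tau$ is smooth. So is $\tau\bar W=(2+\tau\ell)y^*/Y+\tau\bar W^\perp$. It follows that
$$\bar\sigma-2/\tau=\ell+(\tau\bar W)\cdot(y-y^*)/\tau$$
is smooth and equals $\ell$ at $T=0$. Thus each $e^{-\sigma_i}$ is $e^{-2/\tau}$ times a smooth function. Substitution in (2.1) and (3.1) gives
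$$J/J_-\simeq R,\qquad p/J_-\simeq l_c\alpha(1-\alpha R),\qquad \kappa_i\simeq\kappa e^{-\chi_i},$$
where
$$\kappa=\frac{2l_c\alpha}N\,R(1-\alpha R)\,e^{2/\tau-\bar\sigma}$$
is smooth. Consequently
$$\frac{\tau}{\tau^+}\simeq1+\tau\log R,\qquad R^+\simeq1-\alpha\mu+\frac\mu R,\qquad \ell^+\simeq\ell+\bar\kappa\,y\cdot y^*-2\log R.\tag{4.14}$$
Also $(v_i-\bar v)^+\simeq v_i-\bar v$. By (3.2), (3.3) and (4.11), both $\zeta^+$ and $\nu^+-\nu$ agree, in the sense of $\simeq$, with smooth functions of $(\kappa,R,\nu,\zeta)$ that vanish at $\zeta=0$. Therefore
$$T^+=MT+\tau^{-1}e^{-1/\tau}\cdot(\text{smooth}),\qquad \nu^+-\nu=O(\|T\|+e^{-1/\tau}),\tag{4.15}$$
for a smooth matrix function $M$.

Setting the exponential terms to zero for $\tau\le0$ extends the map smoothly across $\tau=0$. For each $\nu$ the extension has the fixed point $(0,\lambda,\ell^*,\nu,0)$, where $\ell^*$ is determined by $Y\kappa=\rho$.

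*Step 3: the spectrum.* At this fixed point, $M$ is the matrix of the linear system
$$\tilde x^+=A\tilde x+Bu,\qquad \Sigma^+=\Sigma+\frac{N\rho}Yu,\qquad \eta_i^+=\eta_i-\rho\chi_i,$$
$$\omega^+=\omega-\Gamma\Big(\Sigma-\sum b_i\chi_i\Big),$$
where $u=k\tilde x+\omega$ and $\chi_i=\eta_i+V_i\tilde x+b_iu$.

Regard $u$ first as an external input. The system is then block triangular, with characteristic polynomial $\Delta(X)(X-1)^2(X-1+\rho)^{N-1}$. Its transfer relations are
$$\tilde x=\frac\Psi\Delta u,\qquad \omega=-\frac{c}{(X-1)^2}u+\frac{h\tilde x+du}{X-1+\rho}.$$
Closing the loop multiplies the characteristic polynomial by one minus the transfer function from $u$ to $k\tilde x+\omega$. This gives
$$\det(XI-M)=P(X)(X-1+\rho)^{N-2}.$$

*Step 4: proof of (a).* By Lemma 7, $1/\tau_t=O(t)$ and $\zeta_t=O(\epsilon_t)$. Hence $T_t=O(t^{-\delta})$, and the run converges in the chart to one of the fixed points above.

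By (4.15), every eigenvalue of $M$ is an eigenvalue of the full derivative there. So Lemma 3(a) applies. Countably many charts and sign choices cover all cases, and Lemma 2 completes the proof.

*Step 5: proof of (b).* Take a small neighborhood of the given fixed point, and start with $\tau_0>0$. While the orbit remains in the neighborhood,
$$1/\tau_t\ge1/\tau_0+\tfrac t2\log\lambda .$$
So the exponential terms in (4.14) and (4.15) decay geometrically. In an adapted norm $M$ is a contraction, so $T_t$ also decays geometrically.

At $T=0$, and without the exponential terms, (4.14) defines a map of $(R,\ell)$ alone. Its eigenvalues at $(\lambda,\ell^*)$ are $-\mu/\lambda^2$ and $1-\rho$. Hence $(R_t,\ell_t)$ converges geometrically, and by (4.15) so does $\nu_t$.

All these deviations are uniformly small when the initial point is close enough to the fixed point. By induction, the orbit then never leaves the neighborhood.

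Along such an orbit, the two expressions in (4.1) tend to $\mu$ and $\rho$, so the run is regular. At all times $K_c$ is close to $N$ and $g=\sum\kappa_ib_i/p$ is small, which gives (3.4). Finally, $J_t/J_{t-1}\to\lambda$ and $Nv_i/J_t\to1$. ∎

### 4.4. Rate analysis of the closed loop

**Theorem 1 (Main Theorem).** *Let Assumption 1 hold, and let $l_c,l_a>0$ be arbitrary.*

*(i) For almost every initial condition, if the run is fast, then $|v_i(t)|^{1/t}\to\lambda>1$ for all $i$.*

*(ii) The initial conditions of fast runs form a null set in each of the following cases:*

- *$u^*\ne0$;*
- *$\det(I-A)<0$;*
- *$\dim\xi=1$ and $A<1/3$.*

*Proof.* By Lemmas 5 and 6, outside a null set every fast run has an escaping critic. Lemma 7 then gives (i) and the first case of (ii).

For the other cases we may assume $u^*=0$ and $\rho\le1/10$. By Lemma 8(a), it suffices to find a root of $P$ outside the closed unit disc for every configuration. When $\det(I-A)\ne0$, (4.13) gives
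$$P(1)=c\rho\det(I-A),\qquad \frac{P'(1)}{P(1)}=\frac1\rho+\operatorname{tr}(I-A)^{-1}.\tag{4.16}$$
If $\det(I-A)<0$, the monic polynomial $P$ is negative at 1. It therefore has a real root greater than one.

Now let $\dim\xi=1$ and $A<1/3$. The vectors $W_i^\perp$ have no $x$-component, so $h=0$. Thus
$$P(1-\rho)=-\rho^2d\,(1-\rho-A)\le0<P(1),$$
and $P$ has a root $X_1\in[1-\rho,1)$. By (4.16), its other three roots satisfy
$$\sum_{j=2}^4\frac1{1-X_j}\le\frac1{1-A}<\frac32 .$$
Every $X\neq1$ in the closed unit disc has $\operatorname{Re}\,(1-X)^{-1}\ge1/2$. So one of these roots lies outside the disc. ∎

The next result shows that the exponent cannot be improved for any plant in our class.

**Theorem 2.** *Let Assumption 1 hold, and let $l_c,l_a>0$ be arbitrary. There is a nonempty open set of initial conditions for which the run learns the set point, all weights converge, (3.4) holds, and $t(x_t-x^*)$ converges to a nonzero vector.*

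*Proof.* *Step 1: a base point.* Choose $k$ so that $A+Bk$ has spectral radius below one. By Lemma 1, choose a critic with small hidden inputs, value zero, and $(x,u)$-gradient $(-k,1)$ at $y^*$. Multiply its output weights by a small $g>0$. In this way we can arrange $0<\mu_0:=l_c\alpha K_c<1/4$.

For small $g$, Lemma 1 also provides an action network with value $u^*$, gain $k$, and $l_ag^2K_a=1/2$. These choices define a point $z^\circ$ of the set $Z$ in Lemma 6. Condition (3.4) holds near this point.

*Step 2: local coordinates.* Put $\omega=\pi(\theta,x^*)-u^*$ and $\zeta=(f(x,u)-x,\,J,\,J_-)$. Their differentials are independent, because $I-A-Bk$ is invertible and $K_a,K_c>0$. Complete them to local coordinates $(\zeta,\omega,\nu)$. Locally $Z=\{\zeta=0,\omega=0\}$, and (4.8) gives
$$\zeta^+=M(\nu)\zeta+O_2,\qquad \omega^+=\omega+L(\nu)\zeta+O_2,\qquad \nu^+=\nu+O(\|\zeta\|+\omega^2),$$
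where $O_2=O(\|\zeta\|^2+\omega^2)$.

At $z^\circ$ we have $dJ=g\,d\omega+\nabla_w\hat J\cdot dw$. The linear terms there are
$$\omega^+=\omega-\frac J{2g},\qquad J^+=\big(\tfrac12-\alpha\mu_0\big)J+\mu_0J_-,\qquad J_-^+=J,$$
$$(f-x)^+=(A+Bk)(f-x)-\frac{BJ}{2g}.$$
Since $|\frac12-\alpha\mu_0|+\mu_0<1$, the matrix $M$ has spectral radius below one.

*Step 3: the slow variable.* Put $\Omega=\omega+L(I-M)^{-1}\zeta$. The linear terms in its increment cancel, so
$$\Omega^+=\Omega+c(\nu)\Omega^2+O\big(\|\zeta\|^2+\|\zeta\||\Omega|+|\Omega|^3\big).\tag{4.17}$$
To compute $c$ at $z^\circ$, set $\zeta=0$. Then
$$x-x^*=(I-A-Bk)^{-1}B\,\omega+O(\omega^2).$$
By Assumption 1, $r=r_2\omega^2+O(|\omega|^3)$ with $r_2>0$. One step leaves $x$ and $\theta$ unchanged and gives $\zeta^+=(0,-\mu_0r_2\omega^2,0)+O(|\omega|^3)$. Applying $L(I-M)^{-1}$, we obtain
$$c(\nu^\circ)=\frac{\mu_0r_2}{g\,\big(1-2(1-\alpha)\mu_0\big)}>0 .$$

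*Step 4: the open set.* In an adapted norm, $\|\zeta^+\|\le\varrho\|\zeta\|+C\Omega^2$ near $z^\circ$, with $\varrho<1$. Fix $C_0>C/(1-\varrho)$, and start in the open set
$$-\varepsilon<\Omega<0,\qquad \|\zeta\|<C_0\Omega^2,\qquad \|\nu-\nu^\circ\|<\varepsilon,$$
with $\varepsilon$ small.

While $\nu$ remains near $\nu^\circ$, (4.17) reads $\Omega^+=\Omega+c(\nu)\Omega^2+O(|\Omega|^3)$. So $\Omega$ increases and stays negative. The bound on $\zeta$ persists, because $\Omega^+/\Omega=1+O(\varepsilon)$. Moreover $\|\nu^+-\nu\|\le C'(\Omega^+-\Omega)$, so the total movement of $\nu$ is $O(\varepsilon)$.

These estimates therefore hold for all time. We conclude that $\nu_t\to\nu_\infty$ and $t\Omega_t\to-1/c(\nu_\infty)$. If $k_\infty$ is the limiting gain, then
$$t(x_t-x^*)\to-\frac{(I-A-Bk_\infty)^{-1}B}{c(\nu_\infty)}\ne0 .\qquad∎$$

The list of cases in Theorem 1(ii) is also complete, apart from its boundary.

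**Theorem 3.** *Let Assumption 1 hold, with $u^*=0$ and $\det(I-A)>0$. If $\dim\xi=1$, assume also $A>1/3$. For every sufficiently small $l_c$, and then every sufficiently small $l_a$, a nonempty open set of initial conditions gives fast runs with exponentially decaying error. These runs satisfy (3.4) and $|v_i(t)|^{1/t}\to\lambda>1$.*

*Proof.* Take $l_c$ so small that $\mu<2/3$ and $\rho<1/10$. By Lemma 8(b), it suffices to place all roots of $P$ inside the unit disc.

By (4.12), prescribing $c>0$ amounts to prescribing $\Gamma$, and hence $l_aK_a$. By Lemma 1, any prescribed pair $(k,c)$ can therefore be realized for all small $l_a$.

*The case $\dim\xi=1$.* Here $1/3<A<1$. Take all $b_i=0$, $c=27(1-A)^2$ and $Bk=8(A-1)$. Then
$$P(X)=(X-1+\rho)(X-3A+2)^3,$$
and $|3A-2|<1$.

*The case $\dim\xi\ge2$.* Some nonzero row $V$ is the $x$-part of a vector orthogonal to $\xi^*$. By controllability, $k\mapsto k\Psi$ is a bijection from rows onto polynomials of degree less than $m$. So $V\Psi$ is a nonzero polynomial. For all small $l_c$ we thus have
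$$V\Psi(1-\rho)\ne0,\qquad S:=\frac1\rho+\operatorname{tr}(I-A)^{-1}>\frac{m+3}2 .$$
Put $X_0=1-(m+3)/S\in(-1,1)$, and set
$$P_0(X)=(X-X_0)^{m+3},\qquad c=\frac{P_0(1)}{\rho\det(I-A)}>0 .$$
The polynomials $P_0$ and $c(X-1+\rho)\Delta$ have the same value and derivative at 1. Hence
$$P_0=c(X-1+\rho)\Delta+(X-1)^2Q,$$
with $Q$ monic of degree $m+1$.

Take $b_1=-b_2=1$ and all other $b_i=0$, so that $d=2\Gamma$. Choose a multiple $h$ of $V$ for which $Q+d\Delta+h\Psi$ vanishes at $1-\rho$. Realize it by $V_1=-V_2=h/(2\Gamma)$, with all other $V_i=0$.

The quotient of $Q+d\Delta+h\Psi$ by $X-1+\rho$ is monic of degree $m$. It therefore equals $\Delta-k\Psi$ for some $k$. With these choices $P=P_0$. ∎

### 4.5. Interpretation of the results

The hypothesis $\xi^*\ne0$ is necessary. Suppose $y^*=0$, and take an action network with a stabilizing gain. Near $(x,J_-)=0$, these variables contract geometrically, while the weight increments are $O(\|x\|^2+J_-^2)$. Exponential regulation with convergent weights then occurs on an open set. Theorem 1(i) shows that this combination has probability zero after an arbitrarily small shift of the network input.

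Theorem 3 also shows that the learning-rate conditions of (Sokolov et al., 2015) do not imply UUB. Our runs satisfy those conditions, yet their distance from any fixed weight vector grows exponentially. The gap in the published proof is that its constant $M$ is defined through upper bounds on the weights and weight errors, which are the quantities to be bounded.

## 5. Examples

### 5.1. Linear problems

Consider the plant $x_{t+1}=1.25x_t+u_t$ of (Sokolov et al., 2015), with a quadratic cost centered at the set point. Theorems 1(ii) and 2 give the optimal exponent one after any of the following changes.

- The reference is moved to $x^*\ne0$. Then $u^*=-x^*/4\ne0$.
- The networks read the state with a constant nonzero offset. In the measured coordinate, $\xi^*\ne0$ and $\det(I-A)=-1/4$.
- The reference stays at zero and a bias input is added. Again $\xi^*\ne0$ and $\det(I-A)=-1/4$.

The last change is a natural one. Without a bias the critic is an odd function, so it cannot represent a nonzero nonnegative cost-to-go on a symmetric domain.

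For the opposite behavior, take
$$x_{t+1}=\tfrac12(x_t+1)+u_t,\qquad r=\tanh\big((x-1)^2+u^2\big),$$
without a bias input. The parameters $\alpha=0.9$, $l_c=0.1$ and $N=6$ used by Sokolov et al. give $\mu=0.54$, $\lambda\approx1.0355$ and $\rho\approx0.070$. The scalar case of Theorem 3 needs only $\mu<2/3$ and $\rho<1/10$. So for small $l_a$ there is an open set of runs in which $x_t\to1$ exponentially, while the critic's output weights grow asymptotically by about 3.5% per step.

### 5.2. The pole balancing problem

Consider an inverted pendulum with sampling step $h>0$,
$$x_1^+=x_1+hx_2,\qquad x_2^+=x_2+h(a\sin x_1+bu),\qquad a>0,\quad b\ne0,$$
and a positive definite quadratic cost. Here $\det(I-A)=-ah^2<0$. With a bias input or any nonzero constant offset in the angle sensor, fast runs have probability zero, and the order $1/t$ is attained on an open set.

The cart-pole simulation of Sokolov et al. uses a two-valued force and a binary cost, so it lies outside Assumption 1.

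## 6. Discussion and Conclusions

Under Assumption 1, and among regular runs that learn the set point, we have shown the following.

- With bounded weights, the optimal convergence exponent on a set of positive measure is one, for every plant and all learning rates.
- Unbounded weights do not improve this exponent if the set point needs a steady control or falls under the odd-number limitation. The same holds for scalar plants with $A<1/3$ and no bias.
- In the remaining non-boundary cases, exponential regulation is possible for small learning rates, at the price of an exponentially diverging critic.

We have not decided whether fast runs can have positive measure in the two boundary cases with $u^*=0$, namely $\det(I-A)=0$, and $A=1/3$ with $\dim\xi=1$. Theorems 1(i) and 2 still hold there. The analysis also leaves open runs that are not regular, plants with several inputs, and several internal iterations per time step.
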